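# EXACT LIFETIME LIFTS BY ADVANCING A SPANNING FOREST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds how far the $H_1$ lifetimes of a graph can move when its edge births are perturbed. The main theorem of TopoNeSy (Anonymous, 2027) shows that every ordered lifetime vector within this bound is attained, by an explicit input at the least possible distance. We give a simpler, self-contained proof of the full theorem. To reach a target at distance $\epsilon$, make a minimum spanning forest appear $\epsilon$ earlier and write the target birth times on the remaining edges. One chain of two set inclusions shows that each of these edges closes a cycle whenever it arrives. The lift does not have to preserve the edge order, and no argument about ties is needed.

## 1 INTRODUCTION

A counterexample found in a feature space is useful only if some nearby input produces it. For the sorted $H_1$ lifetimes of an edge-filtered graph, Theorem 1 of TopoNeSy (Anonymous, 2027) guarantees such an input at exactly the feature distance. Its proof keeps the sorted order of all edges intact. It propagates the target births along that order by a running maximum, then checks that the result is admissible and that a greedy pass reads the targets back.

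We ask *how much of that order the lift needs*. It needs only that the endpoints of a cycle-closing edge are already connected when the edge arrives. No edge can arrive more than $\epsilon$ early, so advancing the forest by the full $\epsilon$ secures this for all targets at once. This note provides:

- a lift that assigns each edge separately and writes down the target births directly;
- a short proof of both the image identity and the minimum-distance identity, using only the definition of cycle rank and the edge count of a forest.

## 2 EXACT IMAGE AND LIFT FROM ONE FOREST

### 2.1 FILTRATION AND STATEMENT

Let $G=(V,E)$ be a finite simple graph, not necessarily connected. For edge births $y\in[0,1]^E$ and $t\ge0$, put
$$E_t(y)=\{e\in E: y_e\le t\}.$$
The complex at time $t<1$ is the graph $(V,E_t(y))$. At time one it is the full simplex on $V$. Coefficients are in $\mathbb F_2$.

For $S\subseteq E$, the *cycle rank* is $b(S)=|S|-|V|+c(S)$, where $c(S)$ counts the components of $(V,S)$. It is the dimension of the cycle space, so it is nondecreasing in $S$. A *spanning forest of $S$* is a maximal acyclic subset of $S$. It has $|V|-c(S)$ edges, so $b(S)$ counts the edges of $S$ outside it.

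Let $\beta=b(E)$. The vector $L(y)$ lists the positive $H_1$ lifetimes from longest to shortest, padded with zeros to length $\beta$. Before time one, $H_1$ is the cycle space and the persistence maps are inclusions. At time one, $H_1$ vanishes. Thus every bar ends at one, and $b(E_t(y))$ bars have begun by time $t<1$. In other words,
$$1-L_i(y)=\min\{t\ge 0: b(E_t(y))\ge i\},\qquad 1\le i\le\beta. \tag{1}$$
For a padded zero both sides equal one, since $b(E_1(y))=\beta$.

Write
$$\mathcal C_\beta=\{z\in[0,1]^\beta:z_1\ge\dots\ge z_\beta\},\qquad \mathcal B(x,\epsilon)=\{y\in[0,1]^E:\|y-x\|_\infty\le\epsilon\}.$$
An empty vector has norm zero.

**Theorem 1** (Exact image and distance; Anonymous, 2027)**.** *For every $x\in[0,1]^E$ and $\epsilon\ge0$,*
$$L(\mathcal B(x,\epsilon))=\{z\in\mathcal C_\beta:\|z-L(x)\|_\infty\le\epsilon\}.$$
*For every $z\in\mathcal C_\beta$,*
$$\min_{y\in[0,1]^E:\,L(y)=z}\|y-x\|_\infty=\|z-L(x)\|_\infty,$$
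*and formula (2) below, with $\epsilon=\|z-L(x)\|_\infty$, constructs a minimizer.*

### 2.2 CONSTRUCTION AND PROOF

*Enclosure.* If $y\in\mathcal B(x,\epsilon)$, then $E_t(y)\subseteq E_{t+\epsilon}(x)$ and $E_t(x)\subseteq E_{t+\epsilon}(y)$ for all $t\ge0$. By (1), $\|L(y)-L(x)\|_\infty\le\epsilon$.

*Lift.* Grow a forest $F$ along $x$: whenever edges appear, extend it to a spanning forest of the edges present. Then $F\cap E_t(x)$ is a spanning forest of $E_t(x)$ for every $t$. List the edges outside $F$ as $e_1,\dots,e_\beta$, with $x_{e_1}\le\dots\le x_{e_\beta}$. Since $b(E_t(x))=\#\{i:x_{e_i}\le t\}$, equation (1) gives $x_{e_i}=1-L_i(x)$.

Given $z\in\mathcal C_\beta$ with $\|z-L(x)\|_\infty\le\epsilon$, set
$$y_f=\max(0,\,x_f-\epsilon)\quad(f\in F),\qquad\qquad y_{e_i}=1-z_i\quad(1\le i\le\beta). \tag{2}$$
Then $y\in\mathcal B(x,\epsilon)$, and for every $t\ge0$,
$$F\cap E_{t+\epsilon}(x)\ \subseteq\ E_t(y)\ \subseteq\ E_{t+\epsilon}(x). \tag{3}$$
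The first inclusion is the definition of $y$ on $F$, and the second was used in the enclosure. The left set is a maximal acyclic subset of the right set, hence also of the middle set. So $b(E_t(y))$ counts the edges of $E_t(y)$ outside $F$:
$$b(E_t(y))=\#\{i:1-z_i\le t\}.$$
By (1), $L(y)=z$.

*Distance.* With $\epsilon=\|z-L(x)\|_\infty$, the lift is a preimage of $z$ within $\epsilon$ of $x$. By the enclosure, no preimage is closer. □

### 2.3 WHAT THE FOREST REPLACES

**The simplification.** The original proof (Anonymous, 2027, Appendix A.2) sorts all edges by $x$, finds the cycle-closing positions $j_1<\dots<j_\beta$, and sets
$$y_j=\max\big(\{0,\,x_j-\epsilon\}\cup\{1-z_i:j_i\le j\}\big).$$
Each edge then depends on all earlier targets, and five points must be checked:

1. the new births stay below the upper endpoints of the box, which uses monotonicity of those endpoints;
2. the maximum at position $j_i$ is the $i$th target birth;
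3. the new births are sorted in the old order;
4. the greedy pass therefore marks the same positions;
5. other resolutions of newly created ties give the same barcode.

In (2), admissibility and the target values hold by assignment, so the first two points disappear. The other three are replaced by (3), half of which is the stability inclusion already in hand. Ties never enter, because (3) compares whole sublevel sets.

The proof also explains why the image is exact. Fixing the forest edges at their lower endpoints selects a face of the box $\mathcal B(x,\epsilon)$. The inclusions (3) hold throughout this face, so there $L$ merely sorts the numbers $1-y_{e_i}$. This one face already covers the entire image.

**An example.** Table 1 uses two triangles sharing the edge $ac$. The input has a tie and a zero lifetime, with $L(x)=(.6,0)$. The target is $z=(.4,.2)$, so $\epsilon=.2$. The running maximum must delay $cd$ to keep it behind $ac$. Formula (2) lets $cd$ overtake $ac$.

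Table 1: Two nearest preimages of the same target.

| Edge | $ab$ | $bc$ | $ac$ | $cd$ | $ad$ |
|---|---|---|---|---|---|
| Role | $F$ | $F$ | $e_1$ | $F$ | $e_2$ |
| Input $x$ | .1 | .4 | .4 | .5 | 1 |
| Running maximum | 0 | .2 | .6 | .6 | .8 |
| Formula (2) | 0 | .2 | .6 | .3 | .8 |

**Consequences and extensions.** Three further results of the source follow with no more work.

*Flip radii (its Corollary 1).* Let $q$ be any function on $\mathcal C_\beta$. Grouping inputs by their lifetime vector and applying the distance identity gives
$$\inf_{y:\,q(L(y))\ne q(L(x))}\|y-x\|_\infty=\inf_{z\in\mathcal C_\beta:\,q(z)\ne q(L(x))}\|z-L(x)\|_\infty,$$
with $\inf\varnothing=+\infty$.

*Isometric section (its Theorem 2, for $H_1$).* Let $s(z)$ be the vector (2) with $\epsilon=\|z-L(x)\|_\infty$. Then $s(L(x))=x$. Every coordinate of $s$ is 1-Lipschitz in $z$, and coordinate $e_i$ equals $1-z_i$. Hence $\|s(z)-s(z')\|_\infty=\|z-z'\|_\infty$.

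*Matroids (the ball and distance statements of its Proposition 11).* For a finite matroid, let $b$ be nullity and define $L$ by (1). Section 2.2 applies unchanged, reading "independent" for "acyclic" and "basis" for "spanning forest".

## 3 RELATED WORK AND POSITIONING

**The source theorem.** Theorem 1 is due to Anonymous (2027), whose order-preserving argument is the only earlier proof we know. Equation (1) and the enclosure are essentially their Proposition 2, reproved above. The enclosure is the usual sublevel-set interleaving from persistence stability (Cohen-Steiner et al., 2007). The contribution here is the reverse inclusion through (2) and (3).

**Spanning forests and graph barcodes.** The forest $F$ is the minimum spanning forest of Kruskal (1956), and the source's greedy pass computes it too. It is well known that the weights outside an optimal spanning tree form the one-dimensional barcode. Songdechakraiwut & Chung (2023, Theorem 1) state this for complete graphs with distinct weights. Proposition 14 of the source uses the same fact to cover constrained inputs by spanning-tree regions, with a linear program in each region. Formula (2) shows that on the cube a single forest suffices and the minimizer is explicit.

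**Inverse and interval optimization.** Moving all edges of a chosen tree to their most favorable values is an established device. Yaman et al. (2001) use it for spanning trees with interval costs. Bérczi et al. (2026, Proposition 3.2) recall its $\ell_\infty$ form, in which a chosen solution is shifted uniformly one way and its complement the other way. There the aim is to make a given tree or basis optimal. We use the same shift on a forest that is already optimal, and spend the resulting slack on prescribing all the other weights.

**Inverse persistence.** Leygonie & Tillmann (2022) describe the fibers of the persistence map on a fixed complex. Leygonie et al. (2022, Proposition 4.26) prove a local isometry near injective filters. Ji et al. (2026) generate graphs with a prescribed diagram. These works treat more general filtrations, and the results just named do not give a nearest preimage for every target.

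## 4 DISCUSSION AND LIMITATIONS

The original proof is already elementary. The gain here is a simpler witness with fewer things to verify, at the same computational cost: one sort and one forest pass, then linear work per target. Ties, births at zero or one, disconnected graphs and $\beta=0$ all fall under the single argument of Section 2.2. The hypotheses are those of the source. Equation (1) uses the common death time, and (2) uses the freedom to move edges independently by a common radius. We make no claim about earlier triangle fillings or coupled input constraints.
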